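# Policy Gradient in Robust MDPs with an Information-Theoretic Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing global guarantees for robust Markov decision processes (RMDPs) depend polynomially on the horizon, the number of states, or both. This paper shows that one information-theoretic quantity can replace them. Let $B$ bound the number of nats by which a target policy and the kernels in the ambiguity set can move the law of a trajectory away from a reference law. We propose Annealed Robust Policy Gradient (ARPG), a single-loop method for $s$-rectangular RMDPs. After $O(B\log(1/\epsilon))$ iterations, its robust cost is at most $\epsilon$ above that of every such target. The bound has no other dependence on the discount factor, the numbers of states and actions, or a distribution mismatch coefficient. Evaluating the iterates on demand gives a planner with the same guarantee that uses no function approximation and whose cost is independent of the number of states. We prove that the exponent of this cost is optimal up to a logarithmic factor, even for ordinary MDPs.

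## 1. Introduction

A robust Markov decision process protects a policy against model error by letting an adversary, called nature, select the transition kernel from an ambiguity set (Iyengar, 2005; Nilim and El Ghaoui, 2005). For $s$-rectangular sets the problem admits dynamic programming (Wiesemann et al., 2013). Value iteration then needs $O(H\log(1/\epsilon))$ sweeps of the state space, where $H=1/(1-\gamma)$ is the effective horizon.

Wang, Ho and Petrik (2023) introduced the double-loop method DRPG in order to bring both the scalability and the global guarantees of policy gradient to RMDPs. Their guarantee for general compact sets was later refuted (Kitamura et al., 2026), while linear rates are now known for rectangular sets (Li et al., 2022a; Wang et al., 2024). These rates still require a number of iterations polynomial in $H$, and each iteration updates every state. The bounds remain polynomial in $H$ even if the initial policy needs correcting only once per trajectory. We ask what actually determines the cost of robust policy optimization.

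Our first contribution is a method whose iteration count is governed by information. Fix a reference policy and a reference kernel. Let $B\ge1$ bound the total Kullback–Leibler (KL) divergence that a target policy and nature can accumulate relative to them. *Annealed Robust Policy Gradient* (ARPG) competes with every such target after $\lceil 10B\log(4/\epsilon)\rceil$ iterations (Theorem 3.5). An iteration consists of one regularized update at each state and one linear evaluation. With uniform references $B\le H\log(AM)$, where $A$ and $M$ count actions and transition outcomes, so the method always reaches a global optimum. In other cases $B$ is exponentially smaller. For $L_1$ sets of any radius with a fail state, and targets that override a deployed policy $r$ times, $B=O((1+r)\log(AH))$.

Our second contribution is a global guarantee at a cost independent of the number of states. Since ARPG needs few iterations, its output at one state can be computed by nested simulation with $(AMHB/\epsilon)^{O(B\log(1/\epsilon))}$ queries (Theorem 4.1). No features or realizability assumptions are involved. In the $L_1$ example the cost is quasi-polynomial for fixed $r$, whereas sparse sampling (Kearns et al., 2002) is exponential in $H$.

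Our third contribution is a nearly matching lower bound. With $L=B\log(1/\epsilon)$, every planner needs $(H/B)^{\Omega(L/\log L)}$ queries (Theorem 4.2). This holds whether the information is spent by the policy or by nature.

To our knowledge, no rate of this form was known even for ordinary MDPs. In our normalization, natural policy gradient has error $O(H/N)$ after $N$ iterations (Agarwal et al., 2021). Its regularized version contracts at rate $\gamma$ until it enters a neighborhood that shrinks with $H$ (Cen et al., 2022). Recent algorithms for sup-norm contractions avoid polynomial dependence on $H$ but depend on the number of states (Soleymani and Farina, 2026; Fearnley, 2026). Methods for large RMDPs rely on function approximation (Tamar et al., 2014; Panaganti et al., 2022; Li et al., 2026). General planners without it treat the discount factor as a constant (Grill et al., 2019; Beck et al., 2023). Closest in spirit to Section 4 are Chen and Goldberg (2018), who solve optimal stopping with $O(1/\epsilon)$ nested expectations, and Laidlaw et al. (2024), who assume that a few Bellman updates of a random policy's values suffice.

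Several ingredients come from earlier work. Regularizing both players toward references appears in Grau-Moya et al. (2018), and decreasing regularization in Li et al. (2022b). Our evaluation step modifies the Newton step of Pollatschek and Avi-Itzhak (1969), which can cycle (van der Wal, 1978). The exponential change of variables is familiar from linearly solvable MDPs (Todorov, 2006) and from quadratic backward stochastic differential equations (Kobylanski, 2000), where Tevzadze (2008) also builds solutions from small increments. The main new step is Lemma 3.3, which shows that every iteration reduces the sup-norm error by a fixed fraction of the temperature, whatever the discount factor.

Section 2 defines the model and the information quantities. Section 3 presents ARPG and its analysis, and Section 4 treats large state spaces. All proofs are in the appendix.

**Notation:** $\Delta^n$ is the probability simplex in $\mathbb R^n$, and logarithms are natural. Inequalities, products, exponentials and logarithms of vectors are componentwise. A scalar added to a vector is added to each component.

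## 2. Notations and Settings

An RMDP has $S$ states, $A$ actions, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. When action $a$ is taken in state $s$, nature draws one of $M$ *outcomes* from a distribution $p_{sa}\in\Delta^M$. Outcome $j$ incurs cost $c_{saj}$, and the next state is drawn from a fixed distribution $\nu_{saj}\in\Delta^S$.

In the usual formulation, the outcomes are the possible next states. Ordinary MDPs can be written with $M=1$. For the mixture sets of Li et al. (2026), the outcomes are the generating kernels.

**Assumption 2.1.** Costs lie in $[0,1-\gamma]$. The ambiguity set is $\mathcal P=\prod_s\mathcal P_s$, where each $\mathcal P_s\subseteq(\Delta^M)^A$ is nonempty, compact and convex.

All values therefore lie in $[0,1]$. For costs in $[0,1]$, replace $\epsilon$ by $\epsilon/H$ in our results.

For $v\in\mathbb R^S$, put $q_{saj}(v)=c_{saj}+\gamma\nu_{saj}^\top v$. The *robust value* $v^\pi$ of a policy $\pi\in(\Delta^A)^S$ is its largest expected discounted cost over $p\in\mathcal P$. It is the unique fixed point of

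$$(\mathcal T_\pi v)_s=\max_{p_s\in\mathcal P_s}\sum_{a,j}\pi_{sa}p_{saj}\,q_{saj}(v),$$

and one kernel attains it at all states (Wiesemann et al., 2013). The goal is to minimize $\Phi(\pi)=\rho^\top v^\pi$.

Fix a reference policy $\bar\pi$ with positive entries and a reference kernel $\bar p$, which need not belong to $\mathcal P$.

**Definition 2.2 (Information cost).** The information cost of a policy $\pi$ at state $s$ is

$$k^\pi_s=\max_{p\in\mathcal P}\ \mathbb E_{\pi,p}\Big[\sum_{i\ge0}\gamma^i\,\mathrm{KL}(\pi_{s_i}\|\bar\pi_{s_i})\ \Big|\ s_0=s\Big].$$

By the chain rule, the expectation is the KL divergence between the trajectory laws of $\pi$ and $\bar\pi$ when trajectories end with probability $1-\gamma$ after each step.

**Definition 2.3 (Information budget).** A vector $b\in\mathbb R^S_+$ is a budget for $\mathcal P$ if, for all $s$, $a$ and $p_s\in\mathcal P_s$,

$$\mathrm{KL}(p_{sa}\|\bar p_{sa})+\gamma\sum_jp_{saj}\,\nu_{saj}^\top b\le b_s. \tag{1}$$

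The next proposition bounds both quantities in common models, which are specified in Appendix A.

**Proposition 2.4.** Let $\gamma\ge1/2$ in parts 3–5.

1. With uniform references, $k^\pi\le H\log A$ for every policy, and $b=H\log M$ is a budget for every ambiguity set.
2. KL and $\chi^2$ balls of radius $\kappa$ around $\bar p$ have the budget $b=\kappa H$.
3. With a fail state, an $(s,a)$- or $s$-rectangular $L_1$ ball with arbitrary radii has the same robust values as a set with a budget $b\le2+\log H$.
4. If nature can deviate from the nominal model at most $r$ times, there is a budget $b\le2+r\log(MH)$.
5. Let $\bar\pi$ follow a deterministic policy $\pi^0$ with probability $\gamma$ and act uniformly otherwise. Suppose that, from every state and under every kernel, the expected discounted number of steps at which $\pi$ overrides $\pi^0$ is at most $r$. Then $k^\pi\le2+r\log(AH)$.

## 3. Solving Both Loops Together

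This section describes ARPG and proves its convergence rates. It then shows that, for $(s,a)$-rectangular sets, an inner-loop oracle removes the budget from the rate.

### 3.1 Annealed Robust Policy Gradient Method (ARPG)

For a temperature $\tau\ge0$ and an array $q\in\mathbb R^{A\times M}$, the *local game* at state $s$ has payoff

$$F^\tau_s(x,y;q)=\sum_{a,j}x_ay_{aj}q_{aj}+\tau\,\mathrm{KL}(x\|\bar\pi_s)-\tau\sum_ax_a\,\mathrm{KL}(y_a\|\bar p_{sa}),$$

where $x\in\Delta^A$ and $y\in\mathcal P_s$. By (1), the divergences are finite. The payoff is continuous, convex in $x$ and concave in $y$, so it has a saddle point. Define

$$(\mathcal T^\tau_\pi v)_s=\max_{y}F^\tau_s(\pi_s,y;q_s(v)),\qquad (\mathcal T^\tau v)_s=\min_x\max_yF^\tau_s(x,y;q_s(v)).$$

Both operators are monotone $\gamma$-contractions in the sup norm, and $\mathcal T^0_\pi=\mathcal T_\pi$.

> **Algorithm 1: Annealed Robust Policy Gradient (ARPG)**
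>
> **Input:** references $\bar\pi,\bar p$, budget $b$, temperatures $1\ge\tau_0\ge\dots\ge\tau_N>0$, tolerance $\eta\ge0$.
>
> Set $v_0=1$. For $n=0,\dots,N-1$:
>
> 1. At each state $s$, obtain $\hat q_s$ with $\|\hat q_s-q_s(v_n)\|_\infty\le\eta$. Let $(\pi_{n,s},p_{n,s})$ be a saddle point of $F_s^{\tau_n}(\cdot,\cdot;\hat q_s)$, with value $t_s$. Set $\delta_s=\max\{v_{n,s}-t_s,0\}/\tau_n$.
> 2. Let $P_n$ be the state transition matrix of $(\pi_n,p_n)$. Obtain $\hat z\in[0,1]^S$ with $\|\hat z-z\|_\infty\le\eta$, where $z$ solves the linear system
> $$z=e^{-\delta}\,(1-\gamma+\gamma P_nz). \tag{2}$$
> 3. Set $v_{n+1}=v_n+\tau_n\log\frac{1+\hat z}{2}+(\tau_n-\tau_{n+1})\,b$.
>
> **Output:** $\hat\pi=\pi_{N-1}$.

Step 1 gives

$$\pi_{n,sa}\propto\bar\pi_{sa}\exp\Big(\mathrm{KL}(p_{n,sa}\|\bar p_{sa})-\tfrac1{\tau_n}\sum_jp_{n,saj}\,\hat q_{saj}\Big).$$

This is the regularized natural policy gradient update at its largest step size (Cen et al., 2022), with critic $v_n$ and with nature updating simultaneously. We treat the solution of a local game as a primitive, as DRPG treats its projections.

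Step 2 takes the place of the inner loop. Expanding (2) along a trajectory of $P_n$ from $s_0=s$ gives

$$z_s=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb E\big[e^{-\delta_{s_0}-\dots-\delta_{s_i}}\big]\in(0,1]. \tag{3}$$

When the accumulated residuals are small, $\tau_n\log z$ approximates a Newton step for the equation $v=\mathcal T^{\tau_n}v$. When they are large, the decrease in step 3 saturates at $\tau_n\log2$.

### 3.2 Convergence Analysis

Regularizing both players bounds the Bellman operator from both sides in terms of the single matrix $P_n$.

**Lemma 3.1 (Two-sided bound).** In iteration $n$, with $\tau=\tau_n$, every $d\in\mathbb R^S$ satisfies

$$\mathcal T^\tau_{\pi_n}(v_n+\tau d)\le t+\eta+\tau\log(1-\gamma+\gamma P_ne^{d}), \tag{4}$$

$$\mathcal T^\tau(v_n+\tau d)\ge t-\eta-\tau\log(1-\gamma+\gamma P_ne^{-d}). \tag{5}$$

The upper bound shows that the critic certifies the output against the whole ambiguity set.

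**Lemma 3.2 (Certificate).** The output satisfies $v^{\hat\pi}\le v_N+\tau_Nb+4NH\eta$.

The lower bound gives progress. The next lemma plays the role of gradient dominance, but it involves neither occupancy measures nor the horizon.

**Lemma 3.3 (Progress).** Let $\eta\le1/100$ and $\Lambda\ge1$. Suppose $w\in\mathbb R^S$ satisfies $\mathcal T^{\tau_n}w\le w-\eta$ and $v_n\le w+\tau_n\Lambda$. Then

$$v_{n+1}\le w+\tau_n\big(\Lambda-\tfrac15\big)+(\tau_n-\tau_{n+1})\,b.$$

At a constant temperature, these lemmas give a rate that depends only on the information spent from the initial distribution.

**Theorem 3.4 (Sublinear convergence).** Let $N\ge5$, $\eta=0$ and $\tau_n=5/N$. Then, for every policy $\pi$,

$$\Phi(\hat\pi)-\Phi(\pi)\le\frac{5\,\big(1+\rho^\top(k^\pi+b)\big)}{N}.$$

When the information is bounded from every state, geometric cooling gives our main result.

**Theorem 3.5 (Global convergence for ARPG).** Let $B\ge1$ and $\epsilon\in(0,1]$. Run Algorithm 1 with

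$$\tau_n=\frac1B\Big(1-\frac1{10B}\Big)^n,\qquad N=\Big\lceil10B\log\frac4\epsilon\Big\rceil,\qquad\eta\le\frac{\epsilon}{10NH}. \tag{6}$$

Then $v^{\hat\pi}\le v^\pi+\epsilon$ for every policy $\pi$ with $k^\pi+b\le B$. In particular, $\hat\pi$ is $\epsilon$-optimal if some optimal policy satisfies this bound.

The target $\pi$ need not be optimal, and the algorithm does not need to know it. Proposition 2.4 gives the following instances, the last two for $\gamma\geq 1/2$ and $A\ge2$.

| Ambiguity set | Targets | Iterations |
|---|---|---|
| Any $s$-rectangular set | All policies | $O((1+H\log(AM))\log(4/\epsilon))$ |
| KL or $\chi^2$ ball, radius $\kappa$ | At most $r$ overrides | $O((1+\kappa H+r\log(AH))\log(4/\epsilon))$ |
| $L_1$ ball with a fail state | At most $r$ overrides | $O((1+r)\log(AH)\log(4/\epsilon))$ |

In a stopping problem, every stopping rule overrides "continue" at most once. The last row therefore solves $L_1$-robust optimal stopping to accuracy $\epsilon$ in $O(\log H\cdot\log(4/\epsilon))$ iterations.

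### 3.3 Convergence with an Inner-Loop Oracle

Suppose that $\mathcal P$ is $(s,a)$-rectangular, so that $\mathcal P_s=\prod_a\mathcal P_{sa}$. Put $\sigma_{sa}(v)=\max_{y\in\mathcal P_{sa}}\sum_jy_jq_{saj}(v)$. Starting from $v_0=1$, consider the double-loop method that sets

$$\pi_{n,sa}\propto\bar\pi_{sa}\,e^{-\sigma_{sa}(v_n)/\tau_n}. \tag{7}$$

Its inner loop returns $v_{n+1}$, the robust value of $\pi_n$ when $\tau_n\mathrm{KL}(\pi_{n,s}\|\bar\pi_s)$ is added to the cost at each state $s$.

**Theorem 3.6.** With $\tau_n$ and $N$ as in (6), this method satisfies $v^{\pi_{N-1}}\le v^\pi+\epsilon$ for every policy $\pi$ with $k^\pi\le B$.

No budget is required, so the ambiguity set may be arbitrarily large. For an ordinary MDP, the method is standard soft policy iteration with a decreasing temperature.

## 4. Scaling to Large State Spaces

We now assume that the state space is too large to enumerate. A *query* either reads the data at one state (its costs, $\mathcal P_s$, $\bar\pi_s$, $\bar p_s$ and $b_s$) or draws one sample from some $\nu_{saj}$.

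A *local planner* receives a state $s$, makes queries, and returns a distribution $\hat\pi_s$ over actions. Its random draws are stored and reused, so its answers define a random stationary policy $\hat\pi$. Nature may know this policy.

### 4.1 Simulation-based Approach

Steps 1 and 2 of Algorithm 1 require only expectations of bounded quantities, and (6) tolerates an inverse-polynomial error in them. The value $v_{n+1,s}$ can therefore be estimated from polynomially many values of $v_n$. The depth of the resulting recursion is proportional to the number of iterations.

**Theorem 4.1 (Upper bound).** For $B\ge1$ and $\epsilon\in(0,1/2]$, there is a local planner such that

$$\mathbb E\,\Phi(\hat\pi)\le\Phi(\pi)+\epsilon\quad\text{for every }\pi\text{ with }k^\pi+b\le B. \tag{8}$$

At each state it uses $(AMHB/\epsilon)^{O(B\log(1/\epsilon))}$ queries and local game solutions, regardless of $S$.

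### 4.2 Optimality of the Exponent

One might hope for a cost of the form $e^{O(B\log(1/\epsilon))}\,\mathrm{poly}(H)$. The next theorem rules this out.

**Theorem 4.2 (Lower bound).** There is an absolute constant $C$ with the following property. Let $B\ge1$, $\epsilon\le1/225$, $L=B\log(1/\epsilon)\ge C$ and $H\ge CB$. Every local planner that guarantees (8) needs at least

$$(H/B)^{L/(C\log L)}$$

queries in the worst case. This holds for each of the following classes:

1. ordinary MDPs with $A=2$, $M=1$ and $b=0$;
2. $(s,a)$-rectangular RMDPs with $A=M=2$ in which only the first action matters.

For $A,M\le2$ and $H\ge(B/\epsilon)^2$, the query complexity thus lies between $H^{\Omega(L/\log L)}$ and $H^{O(L)}$. It follows that the iteration count in Theorem 3.5 is optimal up to a factor $O(\log L)$ among methods that can be simulated with polynomial branching per iteration.

In the hard instances, the final cost depends on a sum of many small increments. These increments occur either at controlled steps or at chance steps. A few nats suffice to steer the sum in the first case, and no policy can steer it in the second. Distinguishing the two cases takes a polynomial number of queries, and nesting the construction multiplies these costs.

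## 5. Conclusion

For rectangular RMDPs, the iteration complexity of policy optimization is controlled by the information that the target policy and nature spend relative to a reference. The same quantity determines, up to a logarithmic factor, the exponent of the cost of planning without enumerating states.

Three limitations remain. The bounds of Section 4 differ by a factor $\log L$ in the exponent. The budget must cover every kernel in the ambiguity set, although only worst-case kernels should matter. Finally, the nested planner has large constants and has not been tested numerically. A practical version would replace the recursion by a learned solution of (2).

## Appendix A. Budgets of Common Ambiguity Sets

**Proof of Proposition 2.4.** Part 1 holds because the divergence from the uniform distribution on $n$ points is at most $\log n$. Part 2 follows from $\mathrm{KL}\le\chi^2$ and $\kappa+\gamma\kappa H=\kappa H$. In the remaining parts we use $\log(1/\gamma)\le2(1-\gamma)$.

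*Part 3.* We use the fail-state model of Panaganti et al. (2022). An outcome $f$ has cost $1-\gamma$ and leads to a state $s_f$, where $f$ is the only feasible outcome. At every other state, the ball around a nominal kernel $p^0$ is given by $\|p_{sa}-p^0_{sa}\|_1\le\kappa_{sa}$ or by $\sum_a\|p_{sa}-p^0_{sa}\|_1\le\kappa_s$. Let $\mathcal P$ consist of the kernels in the ball with $p_{saj}\le p^0_{saj}$ for all $j\ne f$.

Given a kernel in the ball, move each excess $\max\{p_{saj}-p^0_{saj},0\}$, $j\neq f$, to outcome $f$. This does not increase any $L_1$ distance, so the result lies in $\mathcal P$. If $v\in[0,1]^S$ and $v_{s_f}=1$, then $q_{saf}(v)=1\ge q_{saj}(v)$, so the move does not decrease the Bellman update. The Bellman operators of the two sets therefore agree on all such $v$, and these include both fixed points.

Let $\bar p_{sa}$ be $\gamma p^0_{sa}$ plus mass $1-\gamma$ on $f$. Set $b_{s_f}=0$, and $b_s=b^*:=2+\log H$ elsewhere. Inequality (1) is trivial at $s_f$. At any other state, with $x=p_{saf}$, its left side is at most

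$$(1-x)\big(\log(1/\gamma)+\gamma b^*\big)+x\log H\le b^*.$$

*Part 4.* Following Mannor et al. (2012), the state records the number $r_s\le r$ of remaining deviations. Outcome 1 is nominal and preserves $r_s$. Every other outcome decreases $r_s$ by one and is feasible only if $r_s\ge1$.

Let $\bar p_{sa}$ select outcome 1 with probability $\gamma$ and a uniform outcome otherwise. Put $\ell=\log(MH)$ and $b_s=2+r_s\ell$. With $x=1-p_{sa1}\le r_s$, the left side of (1) is at most

$$2(1-\gamma)+x\ell+\gamma(b_s-x\ell)=\gamma b_s+(1-\gamma)(2+x\ell)\le b_s.$$

*Part 5.* If $\pi$ overrides $\pi^0$ with probability $x$ at state $s$, then $\mathrm{KL}(\pi_s\|\bar\pi_s)\le\log(1/\gamma)+x\log(AH)$. Take the expected discounted sum. ∎

## Appendix B. Technical Lemmas

We use two standard facts about distributions on a finite set. The first is the Gibbs inequality: for every vector $\xi$,

$$\mu^\top\xi-\mathrm{KL}(\mu\|\mu^*)\le\log\big(\mu^{*\top}e^{\xi}\big). \tag{9}$$

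The second is the Pythagorean inequality (Csiszár, 1975). If $\mu^*$ minimizes $\mathrm{KL}(\cdot\|\omega)$ over a convex set and the minimum is finite, then every $\mu$ in that set satisfies

$$\mathrm{KL}(\mu\|\omega)\ge\mathrm{KL}(\mu\|\mu^*)+\mathrm{KL}(\mu^*\|\omega). \tag{10}$$

**Lemma B.1 (Comparison).** Let $\mathcal G$ be a monotone $\gamma$-contraction in the sup norm with fixed point $u$. If $\mathcal Gw\le w+\sigma$ for a scalar $\sigma\ge0$, then $u\le w+H\sigma$.

*Proof.* We have $\mathcal G(w+H\sigma)\le\mathcal Gw+\gamma H\sigma\le w+H\sigma$. The iterates of $\mathcal G$ from $w+H\sigma$ therefore decrease, and they converge to $u$. ∎

**Lemma B.2 (Cooling).** For $0\le\tau'\le\tau$, every policy $\pi$ and every $w$,

$$\mathcal T_\pi^{\tau'}\big(w+(\tau-\tau')b\big)\le\mathcal T^\tau_\pi w+(\tau-\tau')b.$$

*Proof.* For $y\in\mathcal P_s$, the difference $F_s^{\tau'}(\pi_s,y;q_s(w+(\tau-\tau')b))-F^\tau_s(\pi_s,y;q_s(w))$ equals

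$$(\tau-\tau')\Big[\sum_a\pi_{sa}\Big(\mathrm{KL}(y_a\|\bar p_{sa})+\gamma\sum_jy_{aj}\nu_{saj}^\top b\Big)-\mathrm{KL}(\pi_s\|\bar\pi_s)\Big].$$

By (1), this is at most $(\tau-\tau')b_s$. Maximize over $y$. ∎

For a partial Boolean function $f$, let $R(f)$ be its worst-case randomized query complexity with error $1/3$. The composition $f\circ g$ applies $g$ to disjoint blocks of bits and applies $f$ to the results. It is defined when all these evaluations are defined.

**Lemma B.3 (Gavinsky et al., 2019).** There is an absolute constant $c_0\in(0,1]$ such that all partial Boolean functions satisfy

$$R(f\circ g)\ge c_0\,R(f)\sqrt{R(g)}.$$

The cited theorem allows $f$ to be a relation and uses error $4/9$ for $f$. For Boolean $f$, majority voting shows that this changes only the constant.

## Appendix C. Proofs of Section 3

Within iteration $n$, write $v=v_n$, $\tau=\tau_n$ and $P=P_n$. Also put

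$$\bar z=\tfrac{1+z}2,\qquad\bar v=v+\tau\log\bar z,\qquad\tilde v=v+\tau\log\tfrac{1+\hat z}2.$$

Then $v_{n+1}=\tilde v+(\tau_n-\tau_{n+1})b$. Since $\log(1+\cdot)$ is 1-Lipschitz on $[0,1]$,

$$\|\tilde v-\bar v\|_\infty\le\tau\eta\le\eta. \tag{11}$$

**Proof of Lemma 3.1.** Fix $s$, and let $(x^*,y^*)=(\pi_{n,s},p_{n,s})$. Write $x\otimes y$ for the distribution $(x_ay_{aj})_{a,j}$, and put $\mu^*=x^*\otimes y^*$.

As a function of $y$, the quantity $-F^\tau_s(x^*,y;\hat q_s)/\tau$ equals $\mathrm{KL}(x^*\otimes y\|\omega)$ plus a constant, where $\omega_{aj}\propto x^*_a\bar p_{saj}e^{\hat q_{saj}/\tau}$. The set $\{x^*\otimes y:y\in\mathcal P_s\}$ is convex, so (10) gives

$$F_s^\tau(x^*,y;\hat q_s)\le t_s-\tau\,\mathrm{KL}(x^*\otimes y\|\mu^*). \tag{12}$$

As a function of $x$, the quantity $F^\tau_s(x,y^*;\hat q_s)/\tau$ is a linear term plus $\mathrm{KL}(x\|\bar\pi_s)$. It therefore equals a constant plus the divergence of $x$ from its minimizer $x^*$, which gives

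$$F_s^\tau(x,y^*;\hat q_s)=t_s+\tau\,\mathrm{KL}(x\otimes y^*\|\mu^*). \tag{13}$$

Let $\xi_{aj}=\gamma\nu_{saj}^\top d$. The array $q_s(v+\tau d)$ is within $\eta$ of $\hat q_s+\tau\xi$. Combining (9) with (12) and with (13), we obtain for all $x$ and $y$

$$F^\tau_s(x^*,y;q_s(v+\tau d))\le t_s+\eta+\tau\log(\mu^{*\top}e^{\xi}),$$

$$F^\tau_s(x,y^*;q_s(v+\tau d))\ge t_s-\eta-\tau\log(\mu^{*\top}e^{-\xi}).$$

By Jensen's inequality, $e^{\pm\xi_{aj}}\le1-\gamma+\gamma\nu_{saj}^\top e^{\pm d}$. Hence $\mu^{*\top}e^{\pm\xi}\le(1-\gamma+\gamma Pe^{\pm d})_s$. Maximizing the first bound over $y$ gives (4), and minimizing the second over $x$ gives (5). ∎

**Proof of Lemma 3.2.** We prove by induction that $\mathcal T^{\tau_n}v_n\le v_n+4n\eta$. For $n=0$, choose $x=\bar\pi_s$ and use $q_{saj}(1)\le1$.

Suppose the claim holds for $n$. The value of the local game is 1-Lipschitz in $q$, so $t\le v+(4n+1)\eta$. Therefore

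$$t+\tau\delta=\max\{t,v\}\le v+(4n+1)\eta.$$

By (2) and $\delta\ge0$,

$$1-\gamma+\gamma P\bar z=\tfrac12(1+e^\delta z)\le e^\delta\bar z.$$

Applying (4) with $d=\log\bar z$ now gives

$$\mathcal T^\tau_{\pi_n}\bar v\le t+\eta+\tau\delta+\tau\log\bar z\le\bar v+(4n+2)\eta.$$

By (11), $\mathcal T^\tau_{\pi_n}\tilde v\le\tilde v+4(n+1)\eta$. Lemma B.2 then yields

$$\mathcal T^{\tau_{n+1}}_{\pi_n}v_{n+1}\le v_{n+1}+4(n+1)\eta. \tag{14}$$

Since $\mathcal T^{\tau_{n+1}}\le\mathcal T^{\tau_{n+1}}_{\pi_n}$, this completes the induction.

Take $n=N-1$ in (14) and apply Lemma B.2 with $\tau'=0$. This gives $\mathcal T_{\hat\pi}(v_N+\tau_Nb)\le v_N+\tau_Nb+4N\eta$, and Lemma B.1 finishes the proof. ∎

**Proof of Lemma 3.3.** Apply (5) with $d=(w-v)/\tau$. Since $t\ge v-\tau\delta$,

$$w-\eta\ge\mathcal T^\tau w\ge v-\tau\delta-\eta-\tau\log(1-\gamma+\gamma Pe^{-d}).$$

Put $\phi=e^{-d-\Lambda}$ and $\phi_0=e^{-\Lambda}$. The hypothesis $v\le w+\tau\Lambda$ gives $0<\phi\le1$, and the last display becomes

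$$e^{-\delta}\phi\le(1-\gamma)\phi_0+\gamma P\phi. \tag{15}$$

We compare $z$ with $\zeta=(2-\phi)/(2-\phi_0)$. By (15),

$$e^{-\delta}(1-\gamma+\gamma P\zeta)\le\frac{e^{-\delta}(2-e^{-\delta}\phi)}{2-\phi_0}\le\zeta.$$

The last inequality holds because, for $u=e^{-\delta}\le1$,

$$(2-\phi)-u(2-u\phi)=(1-u)\big(2-(1+u)\phi\big)\ge0.$$

The right side of (2) is a monotone $\gamma$-contraction in $z$, so Lemma B.1 gives $z\le\zeta$. Using $\phi(2-\phi)\le1$ and $\Lambda\ge1$, we get

$$\phi\bar z\le\frac12\Big(1+\frac1{2-e^{-1}}\Big)<0.807<e^{-0.21}.$$

Consequently,

$$\bar v=w+\tau\big(\Lambda+\log(\phi\bar z)\big)\le w+\tau(\Lambda-0.21).$$

By (11) and $\eta\le1/100$, we have $\tilde v\le w+\tau(\Lambda-1/5)$. Adding $(\tau_n-\tau_{n+1})b$ proves the claim. ∎

For both convergence theorems, we compare the critic with

$$w^\tau=v^\pi+\tau k^\pi+H\eta.$$

The vector $k^\pi$ is a robust value, so it satisfies

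$$k^\pi_s=\mathrm{KL}(\pi_s\|\bar\pi_s)+\gamma\max_{y\in\mathcal P_s}\sum_{a,j}\pi_{sa}y_{aj}\,\nu_{saj}^\top k^\pi.$$

Choose $x=\pi_s$ in the local game, drop nature's nonpositive penalty, and maximize the terms in $v^\pi$ and $k^\pi$ separately. This gives

$$\mathcal T^\tau w^\tau\le v^\pi+\tau k^\pi+\gamma H\eta=w^\tau-\eta. \tag{16}$$

**Proof of Theorem 3.4.** Let $\tau=5/N$ and $\Lambda_n=\max\{1,(N-n)/5\}$. Initially, $v_0=1\le w^\tau+\tau\Lambda_0$. By (16) and Lemma 3.3, $v_n\le w^\tau+\tau\Lambda_n$ for all $n\le N$. Lemma 3.2 then gives $v^{\hat\pi}\le v^\pi+\tau(k^\pi+1+b)$. Average over $\rho$. ∎

**Proof of Theorem 3.5.** Since $N\ge14$, we have $\eta\le1/100$. We claim that

$$v_n\le w^{\tau_n}+\tau_nB. \tag{17}$$

This holds for $n=0$ because $\tau_0B=1$. If it holds for $n$, then (16) and Lemma 3.3 with $\Lambda=B$ give

$$v_{n+1}\le w^{\tau_{n+1}}+\tau_{n+1}B+(\tau_n-\tau_{n+1})(k^\pi+b+B)-\frac{\tau_n}5.$$

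Here $\tau_n-\tau_{n+1}=\tau_n/(10B)$ and $k^\pi+b+B\le2B$. The last two terms therefore have a nonpositive sum, which proves (17).

Lemma 3.2 now yields

$$v^{\hat\pi}\le v^\pi+2B\tau_N+(4N+1)H\eta.$$

Finally, $2B\tau_N\le2e^{-N/(10B)}\le\epsilon/2$ and $(4N+1)H\eta\le\epsilon/2$. ∎

**Proof of Theorem 3.6.** Define

$$(\mathcal U_\pi^\tau v)_s=\sum_a\pi_{sa}\sigma_{sa}(v)+\tau\,\mathrm{KL}(\pi_s\|\bar\pi_s),\qquad(\mathcal U^\tau v)_s=-\tau\log\sum_a\bar\pi_{sa}e^{-\sigma_{sa}(v)/\tau}.$$

Then $\mathcal U^\tau=\min_\pi\mathcal U^\tau_\pi$, and (7) attains this minimum at $v_n$. The vector $v_{n+1}$ is the fixed point of $\mathcal U^{\tau_n}_{\pi_n}$. Both operators are nondecreasing in $\tau$, and $\mathcal U^{\tau_0}1\le1$. Hence $\mathcal U^{\tau_n}v_n\le v_n$ for every $n$.

Let $w^\tau=v^\pi+\tau k^\pi$. As in (16), $\mathcal U^\tau w^\tau\le w^\tau$. We again prove (17) by induction. Assume it for $n$, and put $w=w^\tau$ and $E=(v-w)/\tau\le B$. Define

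$$h(x)=e^{-B}(e^x-1),\qquad\psi(x)=x-h(x),\qquad u=w+\tau\psi(E).$$

The function $\psi$ is concave, $\psi(0)=0$, and $0\le\psi'\le1$ on $(-\infty,B]$.

Fix $s$, and let $X_a=(\sigma_{sa}(v)-\sigma_{sa}(w))/\tau\le B$. For $y\in\mathcal P_{sa}$, set

$$D=\frac{\sigma_{sa}(w)-\sum_jy_jq_{saj}(w)}{\tau}\ge0,\qquad x=\gamma\sum_jy_j\nu_{saj}^\top E\le B.$$

Then $x-D\le X_a$. Jensen's inequality and the bounds on $\psi'$ give

$$\frac{\sum_jy_jq_{saj}(u)-\sigma_{sa}(w)}\tau\le\psi(x)-D\le\psi(x-D)\le\psi(X_a).$$

Maximizing over $y$ shows that $\sigma_{sa}(u)\le\sigma_{sa}(v)-\tau h(X_a)$.

Put $m=((\mathcal U^\tau v)_s-w_s)/\tau\le E_s$. By (7),

$$\sum_a\pi_{n,sa}e^{X_a}=\exp\Big(\frac{(\mathcal U^\tau v)_s-(\mathcal U^\tau w)_s}{\tau}\Big)\ge e^m.$$

Therefore

$$(\mathcal U^\tau_{\pi_n}u)_s\le(\mathcal U^\tau v)_s-\tau h(m)=w_s+\tau\psi(m)\le u_s.$$

By Lemma B.1, $v_{n+1}\le u\le w+\tau(B-1+e^{-B})\le w+\tau(B-1/5)$. The calculation in the proof of Theorem 3.5, with $b=0$, now gives (17) for $n+1$. The added costs are nonnegative, so

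$$v^{\pi_{N-1}}\le v_N\le v^\pi+2B\tau_N\le v^\pi+\epsilon.\qquad∎$$

## Appendix D. Proofs of Section 4

**Proof of Theorem 4.1.** We may assume $b\le B$, since (8) is otherwise vacuous. Use the parameters (6) for accuracy $\epsilon/2$, with $\eta=\epsilon/(20NH)$. Let $\ell=\lceil H\log(2/\eta)\rceil$, so that $\gamma^\ell\le\eta/2\le\epsilon/4$. The sample size $m$ is chosen at the end.

*The planner.* Consider tables $V_0,G_0,V_1,\dots,V_{N-1},G_{N-1}$, in this order, each with one entry per state. Every entry has an independent seed that drives all of its random draws. Set $V_0\equiv1$.

- Entry $G_n(s)$ draws $m$ states from each $\nu_{saj}$ and averages $c_{saj}+\gamma V_n(\cdot)$ over them to form $\hat q_{saj}$. It performs step 1, breaking ties by a fixed rule, and stores $\pi_{n,s}$, $p_{n,s}$ and $\delta_s$.
- Entry $V_{n+1}(s)$ simulates $m$ trajectories of $\ell$ states from $s$ using $G_n$. It averages the first $\ell$ terms of (3) to form $\hat z_s\in[0,1]$ and performs step 3.

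The planner returns the policy stored in $G_{N-1}(s)$ and opens other entries only when they are needed. Each entry makes at most $2AM\ell m$ queries and at most that many calls to earlier tables. One answer therefore opens at most $K=(2AM\ell m)^{2N}$ entries.

*Ideal tables.* Define a second family of tables, in the same order and with the same seeds. Each ideal entry forms its estimate from the earlier ideal tables. If the estimate misses its exact target by more than $\eta$, the entry is called *bad* and uses the exact target instead. For every realization of the seeds, the ideal tables are a valid execution of Algorithm 1. By Theorem 3.5, their output $\pi^{\rm id}$ satisfies $\Phi(\pi^{\rm id})\le\Phi(\pi)+\epsilon/2$.

Since $\sum_n\tau_n\le10$ and $\tau_0b\le1$, step 3 keeps all values in $[-6,6]$. Truncating (3) causes a bias of at most $\eta/2$. By Hoeffding's inequality, given the seeds of the earlier tables, each entry is bad with probability at most

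$$\beta=2AM\,e^{-m\eta^2/72}.$$

Fix an input state and one table, and condition on the seeds of all other tables. Whether an entry of this table is bad now depends only on its own seed. The planner decides to open an entry before reading that seed, so it opens a bad entry of this table with probability at most $K\beta$. If it opens no bad entry in any table, induction over the tables shows that every opened entry equals its ideal version. Thus, for every $s$,

$$\Pr[\hat\pi_s\ne\pi_s^{\rm id}]\le2NK\beta. \tag{18}$$

*Robust performance.* Let $Z$ be the random set of states where $\hat\pi$ and $\pi^{\rm id}$ differ. Let $U(Z)$ be the probability that a trajectory from $\rho$ with uniform actions and outcomes meets $Z$ within its first $\ell$ states. By (18), $\mathbb E\,U(Z)\le2\ell NK\beta$.

Under any policy and kernel, the law of these $\ell$ states has density at most $(AM)^\ell$ with respect to that of the uniform walk. Couple $\hat\pi$ and $\pi^{\rm id}$ until they reach $Z$. Since total costs lie in $[0,1]$,

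$$\Phi(\hat\pi)\le\Phi(\pi^{\rm id})+\gamma^\ell+(AM)^\ell\,U(Z).$$

Hence (8) holds once $2\ell NK\beta(AM)^\ell\le\epsilon/4$.

Put $W=AMHB/\epsilon\ge2$. The quantities $N$, $\ell$ and $1/\eta$ are polynomially bounded in $W$, and $\log K=O(N\log(Wm))$. So $m=\lceil W^c\rceil$ suffices for a large absolute constant $c$. The total cost is $W^{O(N)}$. ∎

The lower bound uses the following *gadget*. Fix $\alpha\in(0,1/10]$, put $\lambda^2=72\log(2/\alpha)$, and fix an integer $m\ge4\lambda^2$. Let $\beta=\lambda/\sqrt m\le1/2$.

Take a complete binary tree of depth $2m$. Nodes at depths $0,2,\dots,2m-2$ are *controlled*. Nodes at odd depths are *chance* nodes and move to a uniform child. Each node at depth $2m$ moves uniformly to one of $J$ leaves, where $J$ is large enough that $4^me^{-J\alpha^2/2}\le1/40$. Every leaf has a label in $\{0,1\}$.

A *steering* assigns probabilities to the two children of every controlled node. It is *gentle* if all these probabilities are within $\beta$ of $1/2$. Define a partial Boolean function $g$ of the labels:

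- $g=1$ if some gentle steering reaches a leaf labeled 1 with probability at least $1-\alpha$;
- $g=0$ if every steering reaches a leaf labeled 1 with probability at most $\alpha$.

**Lemma D.1.** $R(g)>\sqrt m/10$.

*Proof.* We define two distributions on labels. Under $\mathcal D_1$ the controlled nodes are *active*, and under $\mathcal D_0$ the chance nodes are active. Each active node has an independent $\xi\sim\mathcal N(0,1/m)$, and its two outgoing edges carry the increments $\xi$ and $-\xi$. Let $G$ be the sum of the increments along a path. Each leaf has the score $Y=G+\zeta$, where the variables $\zeta\sim\mathcal N(0,1)$ are independent across leaves. Its label is 1 exactly when $Y\ge\lambda/2$.

*Step 1: under $\mathcal D_1$, $g=1$ with probability at least $19/20$.* Steer toward the positive increment with probability $1/2+\beta$. Over the randomness of both the tree and the path, the $m$ increments $X$ are independent and identically distributed. With $\theta=\lambda/2$,

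$$\mathbb Ee^{-\theta X}=\mathbb E\cosh(\theta\xi)-2\beta\,\mathbb E\sinh(\theta|\xi|)\le1+\frac{\theta^2}m-\frac{3\lambda\theta}{2m}=1-\frac{\lambda^2}{2m}.$$

Here we used $e^x\le1+2x$ on $[0,1]$, $\sinh x\ge x$ for $x\geq0$, and $\mathbb E|\xi|\ge3/(4\sqrt m)$. Therefore

$$\Pr[Y<\lambda/2]\le e^{\lambda^2/4}\,e^{\lambda^2/8}\,e^{-\lambda^2/2}=e^{-\lambda^2/8}\le\alpha/20.$$

Markov's inequality proves the claim.

*Step 2: under $\mathcal D_0$, $g=0$ with probability at least $19/20$.* A $\chi^2$ variable with $m$ degrees of freedom exceeds $8m$ with probability at most $2^{m/2}e^{-2m}$. Hence $\sum\xi^2\le8$ along all $4^m$ paths, except with probability at most $(4\sqrt2\,e^{-2})^m\le1/40$.

By Hoeffding's inequality and the choice of $J$, the following also holds except with probability at most $1/40$. Below every node of depth $2m$, the fraction of leaves labeled 1 exceeds its conditional mean given $G$ by at most $\alpha/2$. For $\theta>0$, that mean is at most $e^{\theta G+\theta^2/2-\theta\lambda/2}$.

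Fix a realization with both properties and any steering. Increments occur only at chance nodes, and $\cosh x\le e^{x^2/2}$. So $\exp(\theta G-\frac{\theta^2}2\sum\xi^2)$, computed along the path, is a supermartingale, and $\mathbb Ee^{\theta G}\le e^{4\theta^2}$. With $\theta=\lambda/18$, the probability of reaching a leaf labeled 1 is at most

$$e^{9\theta^2/2-\theta\lambda/2}+\frac\alpha2=e^{-\lambda^2/72}+\frac\alpha2=\alpha.$$

*Step 3: the distributions are hard to distinguish.* Consider a deterministic adaptive algorithm that reads the scores, and hence the labels, of $Q\le\sqrt m/10$ distinct leaves.

The scores are jointly Gaussian with mean zero. If two paths separate at a node of the binary tree, their covariance is $1/m$ times the number of active proper ancestors of that node, minus $1/m$ if the node itself is active. This differs by at most $2/m$ between $\mathcal D_0$ and $\mathcal D_1$. The variances, and the covariances of leaves with a common parent, agree exactly.

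A sequence of answers $y\in\mathbb R^Q$ determines which leaves were read. Let $\Sigma_i=\Sigma_i(y)$ be their covariance matrix under $\mathcal D_i$. Then $\Sigma_i\succeq I$ and $\|\Sigma_1-\Sigma_0\|_2\le\omega:=2Q/m\le1/2$. Consequently,

$$(1-\omega)\Sigma_0\preceq\Sigma_1\preceq(1+\omega)\Sigma_0.$$

The density of the answers at $y$ is the product of the successive conditional densities, which is the $\mathcal N(0,\Sigma_i(y))$ density at $y$. Moreover, $y^\top\Sigma_0^{-1}y$ is the sum of the $Q$ squared standardized innovations, so its mean under $\mathcal D_0$ is $Q$. The KL divergence between the two laws of the answers is therefore

$$\frac12\,\mathbb E_{\mathcal D_0}\Big[\log\frac{\det\Sigma_1}{\det\Sigma_0}+y^\top(\Sigma_1^{-1}-\Sigma_0^{-1})y\Big]\le\frac Q2\Big(\omega+\frac\omega{1-\omega}\Big)\le\frac{3Q^2}m\le0.03.$$

By Pinsker's inequality, the two acceptance probabilities differ by less than $0.13$. Averaging extends this to randomized algorithms. By Steps 1 and 2, an algorithm for $g$ with error $1/3$ would have a difference of at least $\frac23\cdot\frac{19}{20}-\frac13-\frac1{20}=\frac14$. ∎

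**Proof of Theorem 4.2.** Let $n$ be the largest integer with $512\cdot72\,n\log(20n)\le L$. For large $C$, we have $n\ge1$ and $n=\Omega(L/\log L)$. Use the gadget with

$$\alpha=\frac1{10n},\qquad\lambda^2=72\log(20n),\qquad m=\Big\lceil\frac{16\lambda^2H}B\Big\rceil.$$

Stack $n$ layers of gadgets by making each leaf of one layer the root of a gadget in the next. Only the last layer has labels. Let $f_1=g$ and $f_{i+1}=f_i\circ g$. By Lemmas B.3 and D.1, and because $m\ge H/B\ge C$,

$$R(f_n)\ge\big(c_0\,m^{1/4}/\sqrt{10}\big)^n\ge(H/B)^{n/8}. \tag{19}$$

Call it a *success* to reach a final leaf labeled 1. By a union bound over the layers, if $f_n=1$ then some gentle steering succeeds with probability at least $0.9$. If $f_n=0$, every steering succeeds with probability at most $0.1$.

Add an initial state with two actions. The first enters the stacked tree, whose final leaves are reached at time $D=1+n(2m+1)$. The second enters a fixed chain that reaches a leaf at time $D$ and succeeds with probability $1/2$. All final leaves are absorbing, and $\bar\pi$ is uniform. Since $D\le4nm\le128n\lambda^2H/B$ and $\gamma\ge1/2$,

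$$\gamma^D\ge e^{-2D/H}\ge e^{-L/(2B)}=\sqrt\epsilon\ge15\epsilon. \tag{20}$$

At each node, a gentle steering has divergence at most $4\beta^2\le B/(4H)$ from the uniform distribution.

*Class 1.* The agent's action selects the child at each controlled node and has no effect at the other non-initial states. Final leaves labeled 1 have cost 0, and all other states have cost $1-\gamma$. Thus $\Phi=1-\gamma^D\Pr[\text{success}]$. A policy that is deterministic at the initial state, gentle at controlled nodes and uniform elsewhere has $k^\pi\le\log2+B/4\le B$.

Call the first action *correct* if $f_n=1$, and the second correct if $f_n=0$. Let $x$ be the probability, including the planner's randomness, that its initial action is incorrect. Apply (8) and (20):

- If $f_n=1$, the planner succeeds with probability at most $1-x/2$, while a target achieves $0.9$. Hence $x\le0.2+2/15=1/3$.
- If $f_n=0$, the planner succeeds with probability at most $1/2-0.4x$, while a target achieves $1/2$. Hence $x\le1/6$.

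*Class 2.* Nature selects the child at each controlled node, using any probabilities within $\beta$ of $1/2$. Elsewhere the two outcomes are equally likely and have the same effect. With uniform $\bar p$, the vector $b=B/4$ is a budget. Actions matter only at the initial state, so some optimal policy has $k^\pi+b\le\log2+B/4\le B$.

Final leaves labeled 1 now have cost $1-\gamma$, and all other states have cost 0. The first action has robust cost at least $0.9\gamma^D$ if $f_n=1$, and at most $0.1\gamma^D$ if $f_n=0$. The second has cost $0.5\gamma^D$. By (8) and (20), the planner takes the worse action with probability at most $1/6$.

In both classes, sampling the planner's initial action computes $f_n$ with error at most $1/3$. Only the costs of the final leaves depend on the labels, so each query reveals at most one label. The theorem follows from (19). ∎
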